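# The Scree Plot of Separable Sample Covariance Matrices: Weyl Laws and Dimension-Free Gaussian Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the whole scree plot of data with separable temporal and cross-sectional dependence, when neither dependence need be weak. For Gaussian data, the number of sample eigenvalues above any level equals a deterministic quantity up to an error of order $\log(2+m)$, where $m$ is the number of effective degrees of freedom at that level. The constants are absolute, and nothing is assumed about the two covariance matrices or their dimensions. A first-order version holds for i.i.d. innovations with finite variance. If the temporal and cross-sectional eigenvalues $\mu_k$ and $\omega_k$ decay with exponents $a,b>1$, and $k$ diverges more slowly than the dimensions, the $k$-th sample eigenvalue is equivalent to an explicit constant times $k\mu_k\omega_k$. The leading $k$ sample loadings then recover an explicit fraction of the leading population eigenspace, strictly between zero and one. The results apply to unit root panels with strong cross-sectional dependence, and they give an almost sure Weyl law with remainder for the singular values of the Brownian sheet.

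**Keywords:** Eigenvalue rigidity; principal component analysis; separable covariance; spurious factor; Weyl law.

**JEL Classification:** C32, C38, C55.

## 1 Introduction

Large panels in economics and demography are usually dependent in two directions. Death rates, for example, are persistent over the years and move together across neighbouring ages. Such panels are routinely summarized by principal component analysis (PCA), as in Lee and Carter [15]. The ordered sample eigenvalues, known as the scree plot, are then read as a description of the cross-section.

Serial dependence can invalidate this reading. Zhang, Pan and Gao [24] and Onatski and Wang [17] showed that unit roots create large eigenvalues in panels without factors, and Tian [19] treated long memory. Zhang, Gao, Pan and Yang [23], whose paper is our starting point, considered a separable model with temporal covariance $\Sigma$ and cross-sectional covariance $\Omega$. They assumed that $\Sigma$ is spiked and that the effective rank $r^*(\Omega)=\operatorname{tr}\Omega/\|\Omega\|$ diverges. Any fixed number of leading sample eigenvalues are then asymptotically proportional to those of $\Sigma$. He and Zhang [9] used Hill plots of the eigenvalues to detect spurious factors caused by integration in time or by spatial near unit roots.

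Random matrix theory describes more eigenvalues under other restrictions. Zhang [25] found the limiting spectral distribution of the separable model. Local laws, which locate individual eigenvalues, are due to Knowles and Yin [11], Alt, Erdős and Krüger [2], Yang [22], and Ding and Yang [8]. They require regularity of the population spectra or of the limiting density. In [22], for instance, the dimensions are comparable, the spectra are bounded and do not concentrate at zero, and the edge is regular. Unit roots violate these conditions. The dimension-free approximations of Cheng and Montanari [7] and Misiakiewicz and Saeed [16] allow decaying spectra, but concern ridge functionals of independent observations.

This leaves a basic question open: *what do the sample eigenvalues and loadings measure when both kinds of dependence may be strong?* We answer it in three steps.

1. For i.i.d. innovations with finite variance, one scalar equation determines the ridge-smoothed spectrum and eigenspaces to first order as the effective degrees of freedom $m$ diverge. The approximation is uniform over all $\Sigma$ and $\Omega$ (Theorem 1).
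2. For Gaussian innovations, the same equation determines the number of eigenvalues above every level to within $O(\log(2+m))$, with absolute constants (Theorem 2). This is the main result, and its order cannot be improved in general. We know of no published bound of this kind, even for $\Sigma=I$.
3. For power-law spectra and diverging ranks, we obtain the exact asymptotics of the eigenvalues and the fraction of the population eigenspace that PCA recovers (Theorems 3 and 4).

Several ingredients are known. The scalar equation expresses the multiplicativity of Voiculescu's $S$-transform [20], and Atanasov, Zavatone-Veth and Pehlevan [3] use it for ridge regression with correlated samples. Our rule for combining exponents is the one for tails of free multiplicative convolutions; see Biane's appendix to [4] and Kołodziejek and Szpojankowski [12]. Eigenvector overlaps for independent data in proportional dimensions go back to Ledoit and Péché [14]. What is new is that the equation governs every separable matrix, including a single realization of a fixed compact operator, and does so to logarithmic accuracy in the Gaussian case.

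The proof of Theorem 2 uses the method of characteristics, as in Huang and Landon [10] and von Soosten and Warzel [21]. Its closest predecessor is the rigidity estimate in [10] for Dyson Brownian motion with general initial data, whose error is a power of the logarithm of the dimension. The additional idea here is to regularize the temporal and cross-sectional blocks by two different amounts, chosen so that both blocks see the same number of eigenvalues. This removes the need for any stability assumption.

Section 2 gives a motivating example, and Section 3 sets up the model. Section 4 states the main results, and Section 5 applies them to time series. Section 6 concludes. The proofs are in the Appendix.

## 2 Motivation

Consider a stylized mortality surface. Each age follows a random walk over time, and the annual shocks themselves form a random walk over age. After rescaling, the panel converges to the Brownian sheet. Both population spectra decay like $k^{-2}$.

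Here $r^*(\Omega)$ is bounded, so the theorems of [23] do not apply. If the largest eigenvalue is scaled to be of order one, the empirical spectral distribution collapses to zero, so its limit is uninformative too.

Extrapolating [23] suggests that the sample eigenvalues decay like $k^{-2}$. Multiplying the two spectra suggests $k^{-4}$. We shall see that the rate is $k^{-3}$. Moreover, even when the sheet is observed continuously, the first $k$ sample loadings recover only about 73% of the leading $k$-dimensional population eigenspace as $k\to\infty$.

## 3 High-Dimensional Separable Covariance Model

The $T\times n$ data matrix is

$$Y=\Gamma X\Omega^{1/2},\qquad \Sigma=\Gamma\Gamma^\top, \tag{3.1}$$

where $\Gamma$ and $\Omega\succeq0$ are real, deterministic and nonzero. The entries of $X$ have variance one, so our eigenvalues are $n$ times those in [23]. Any dimension may be infinite, provided that $\Sigma$ and $\Omega$ have finite trace. In that case (3.1) converges in mean square in the Hilbert–Schmidt norm.

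Let $\mu_k$, $\omega_k$ and $\lambda_k$ be the decreasingly ordered eigenvalues of $\Sigma$, $\Omega$ and $S=YY^\top$. The sample loadings are the eigenvectors of $Y^\top Y$. The scree plot is encoded by

$$N(x)=\#\{k:\lambda_k>x\},\qquad x>0 .$$

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

For $A\succeq0$, the effective degrees of freedom at ridge level $\kappa>0$ are

$$d_A(\kappa)=\operatorname{tr}A(A+\kappa)^{-1}.$$

Let $\kappa_A(m)$, $0<m<\operatorname{rank}A$, be the inverse function. Both $\kappa_A(m)$ and $m\kappa_A(m)$ decrease in $m$, and both tend to zero as $m\uparrow\operatorname{rank}A$. Hence, for each $x>0$, the equation

$$x=m\,\kappa_\Sigma(m)\,\kappa_\Omega(m) \tag{3.2}$$

has a unique solution $m=m(x)$ in $(0,\min\{\operatorname{rank}\Sigma,\operatorname{rank}\Omega\})$.

**Proposition 1.** *There is a unique measure $\nu$ on $(0,\infty)$ such that*

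$$\int\frac{\lambda}{\lambda+x}\,\nu(d\lambda)=m(x)\qquad\text{for all }x>0 .$$

We call $N_0(x)=\nu(x,\infty)$ the deterministic scree plot. It satisfies $N_0(x)\le2m(x)$ and $N_0(x)\le\min(n,T)$. For finite matrices, $\nu$ is a rescaled version of the law in [25].

## 4 Asymptotic Properties for the Scree Plot

**Assumption 1 (Moment Conditions).** The entries of $X$ are real and i.i.d., with mean zero and variance one.

**Assumption 2 (Gaussian Innovations).** The entries of $X$ are i.i.d. standard normal.

**Theorem 1.** *Let Assumption 1 hold and let $\delta>0$. There is a constant $C$, depending only on $\delta$ and the law of the entries, with the following property. For all $\Gamma$, $\Omega$ and $x>0$, and every deterministic symmetric $Q$ with $\|Q\|\le1$,*

$$P\Big(\big|\operatorname{tr}QS(S+x)^{-1}-\operatorname{tr}Q\Sigma(\Sigma+\kappa_\Sigma(m))^{-1}\big|>\delta m\Big)\le\frac Cm,\qquad m=m(x). \tag{4.1}$$

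*The same bound holds with $(S,\Sigma)$ replaced by $(Y^\top Y,\Omega)$.*

Taking $Q=I$ gives $d_S(x)/m(x)\to1$ in probability whenever $m(x)\to\infty$. For Gaussian data the smoothing can be removed, and the error falls from $o(m)$ to $O(\log m)$.

**Theorem 2.** *Let Assumption 2 hold. There is an absolute constant $C$ such that, for all $\Gamma$, $\Omega$, $x>0$ and $u\ge C\log(2+m(x))$,*

$$P\big(|N(x)-N_0(x)|>u\big)\le3\exp\Big(-\frac{u^2}{C\log(2+m(x))}\Big). \tag{4.2}$$

*Moreover, for each $t>0$, with probability at least $1-e^{-t}$,*

$$|N(x)-N_0(x)|\le C\{\log(2+m(x))+t\}\qquad\text{for all }x>0 . \tag{4.3}$$

**Remark 1.** Theorem 2 allows any number of spikes on either side, irregular edges, arbitrary condition numbers and any ratio $n/T$. Since $m\le\min(n,T)$, every sample eigenvalue lies within $O_P(\log(2+\min(n,T)))$ ranks of its deterministic position.

**Remark 2.** The logarithm in (4.3) is necessary. Take $\Sigma=I_T$ and $\Omega=I_n$, and let $n\to\infty$ first. The centered and scaled matrix $S$ converges to the Gaussian orthogonal ensemble of size $T$. Its largest counting error has order $\log T$, by Bourgade, Lopatto and Zeitouni [5].

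To solve (3.2) explicitly, consider a sequence of models together with ranks $k\to\infty$. We say that $A$ has *exponent $a\in[1,\infty)$ at rank $k$* if $k<\operatorname{rank}A$ and

$$k^{-1}d_A\big(y\kappa_A(k)\big)\to y^{-1/a}\qquad\text{for every }y>0. \tag{4.4}$$

Define

$$q(a)=\frac a\pi\sin\frac\pi a,\qquad s(a)=q(a)^a .$$

Eigenvalues proportional to $i^{-a}$, with $a>1$, have exponent $a$ when $k=o(\operatorname{rank}A)$. In that case $\kappa_A(k)$ is equivalent to the $k$-th eigenvalue divided by $s(a)$. Weak dependence corresponds to exponent one. For example, if $k=o(r^*(A))$, then (4.4) holds with $a=1$ and $\kappa_A(k)\sim\operatorname{tr}A/k$.

**Assumption 3 (Spectral Decay).** As $k\to\infty$, $\Sigma$ and $\Omega$ have exponents $a$ and $b$ at rank $k$, and $\gamma=a+b-1>1$.

Let $\Pi_k$ and $\hat\Pi_k$ project onto the leading $k$ eigenvectors of $\Omega$ and $Y^\top Y$, respectively. Ties in $\Omega$ are broken deterministically.

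**Theorem 3.** *Let Assumptions 1 and 3 hold, with a fixed law for the entries. For each $t>0$,*

$$\frac{\lambda_{\lceil tk\rceil}}{k\,\kappa_\Sigma(k)\,\kappa_\Omega(k)}\xrightarrow{p}s(\gamma)\,t^{-\gamma}. \tag{4.5}$$

*Moreover, $k^{-1}\operatorname{tr}\hat\Pi_k\Pi_k\xrightarrow{p}\vartheta(a,b)$. Here $\vartheta(1,b)=1$ and $\vartheta(a,1)=0$, while for $a,b>1$,*

$$\vartheta(a,b)=\frac{\gamma}{\pi b}\int_0^1\arg\Big\{1+\Big(\frac{q(b)}{q(\gamma)u}\Big)^be^{\mathrm i\pi b/\gamma}\Big\}\,du\ \in(0,1). \tag{4.6}$$

**Remark 3.** Under Assumption 3, PCA recovers asymptotically all of the cross-sectional eigenspace exactly when $a=1$. It recovers none of it exactly when $b=1$. By symmetry, the estimated factors recover a fraction $\vartheta(b,a)$ of the leading eigenspace of $\Sigma$.

For a fixed pair of operators, the eigenvalue law holds along almost every realization.

**Theorem 4.** *Fix $\Gamma$ and $\Omega$ with $\mu_i\sim\mu i^{-a}$ and $\omega_j\sim\omega j^{-b}$, where $a,b>1$ and $\mu,\omega>0$. Put*

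$$\gamma=a+b-1,\qquad K=\frac{s(\gamma)}{s(a)s(b)}\,\mu\omega .$$

*(i) Under Assumption 1, $\lambda_k\sim Kk^{-\gamma}$ almost surely.*

*(ii) Let Assumption 2 hold, and suppose that $\mu_i=\mu i^{-a}(1+O(1/i))$ and $\omega_j=\omega j^{-b}(1+O(1/j))$. Then, almost surely,*

$$\lambda_k=Kk^{-\gamma}\Big(1+O\Big(\frac{\log k}{k}\Big)\Big).$$

## 5 Inference on High-Dimensional Time Series

### 5.1 Unit Root Panels

Consider the $n$-dimensional unit root model

$$\mathbf y_t=\mathbf y_{t-1}+\sum_{h\ge0}\psi_h\Omega^{1/2}\mathbf x_{t-h},\qquad t=1,\dots,T, \tag{5.1}$$

with fixed coefficients satisfying $\sum_h h|\psi_h|<\infty$ and $\psi=\sum_h\psi_h\ne0$. Let $Y$ collect the demeaned observations. It has the form (3.1).

**Proposition 2.** *Let the coordinates of the $\mathbf x_t$ satisfy Assumption 1 with a fixed law, and let $k\to\infty$ with $k=o(T)$. Then $\Sigma$ has exponent 2 at rank $k$, and $\mu_k\sim\{\psi T/(\pi k)\}^2$. The following statements hold in probability.*

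*(i) If $k=o(r^*(\Omega))$, then $\lambda_k\sim\mu_k\operatorname{tr}\Omega$.*

*(ii) If $\omega_j=j^{-\beta}$ with $0\le\beta\le1$, and $k=o(n)$, then*

$$\lambda_k\sim\mu_k\sum_{j>k}\omega_j,\qquad k^{-1}\operatorname{tr}\hat\Pi_k\Pi_k\to0 .$$

*(iii) If $\omega_j=j^{-\beta}$ with $\beta>1$, and $k=o(n)$, then*

$$\lambda_k\sim\frac{s(\beta+1)}{4s(\beta)}\,\psi^2T^2k^{-\beta-1},\qquad k^{-1}\operatorname{tr}\hat\Pi_k\Pi_k\to\vartheta(2,\beta).$$

### 5.2 The Brownian Sheet

**Proposition 3.** *Let $\lambda_k$ be the squared singular values of the integral operator on $L^2[0,1]$ whose kernel is a standard Brownian sheet. Almost surely,*

$$\lambda_k=\frac{81\sqrt3}{128\pi^3}\,k^{-3}\Big(1+O\Big(\frac{\log k}{k}\Big)\Big).$$

Numerical integration of (4.6) gives $\vartheta(2,2)\approx0.73$, the figure quoted in Section 2.

### 5.3 Further Thoughts on Panel Data Structures

Section 5.4 of [23] divides unit root panels into two classes, according to whether $r^*(\Omega)$ diverges. In the family $\omega_j=j^{-\beta}$, the boundary is $\beta=1$. In the setting of Proposition 2(ii)–(iii), (4.5) gives

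$$\log_2(\lambda_k/\lambda_{2k})\xrightarrow{p}1+\max(\beta,1).$$

In the weakly dependent class, the limiting slope is two whatever the value of $\beta$. In the strongly dependent class, the slope minus one estimates $\beta$ consistently, although the loadings remain inconsistent.

This interpretation requires knowledge of the temporal exponent. The pairs $(a,b)=(2,2)$, $(3,1)$ and $(1,3)$ all give slope three. The corresponding recovered fractions are about $0.73$, zero and one. The slope alone therefore cannot tell whether PCA is reliable.

## 6 Conclusions and Discussion

Equation (3.2) describes how temporal and cross-sectional dependence combine in a separable panel. For Gaussian data it determines the whole scree plot up to logarithmically many ranks. Under finite variance it determines the first-order behaviour of power-law spectra and of their principal subspaces.

Our explicit asymptotics concern diverging ranks. They do not give the distribution of a fixed leading eigenvalue, which is the subject of [23]. The logarithmic error bound is proved only for Gaussian innovations, and we leave open whether a comparable bound holds under four moments.

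## Appendix: Proofs of Theoretical Results

### Preliminaries

We use the continuity theorem for Stieltjes transforms in the following form.

**Lemma 1.** *Let $\nu_p$ be measures on $(0,\infty)$. Suppose that $\int\lambda(\lambda+y)^{-1}d\nu_p\to f(y)<\infty$ for all $y>0$, and that $f(\infty)=0$. Then*

$$f(y)=\frac cy+\int\frac{\lambda}{\lambda+y}\,d\nu$$

*for a unique $c\ge0$ and a unique measure $\nu$ on $(0,\infty)$. Moreover, $\nu_p(w,\infty)\to\nu(w,\infty)$ for every $w>0$ that is not an atom of $\nu$. For random $\nu_p$ and deterministic $f$, the same holds with convergence in probability.*

*Proof.* The measures $\lambda(1+\lambda)^{-1}\nu_p(d\lambda)$ have bounded mass on the compact space $[0,\infty]$. The functions $(1+\lambda)/(\lambda+y)$ are continuous there, and their integrals determine a measure by Stieltjes inversion. So the measures converge weakly. The limit has mass $f(\infty)=0$ at infinity, and $c$ is its mass at zero. In the random case, pass to subsequences along which convergence holds almost surely at all rational $y$. ∎

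**Reduction to positive definite matrices.** The polar decomposition $\Gamma=V(\Gamma^\top\Gamma)^{1/2}$ lets us replace $\Gamma$ by $(\Gamma^\top\Gamma)^{1/2}$ and $Q$ by $V^\top QV$. We may therefore take $\Gamma=\Sigma^{1/2}$.

Next, approximate $\Sigma$ and $\Omega$ in trace norm by positive definite matrices acting on finitely many coordinates. Their square roots converge in Frobenius norm, so $S$ converges in trace norm in probability. By strict monotonicity, $m(x)$, $\kappa_\Sigma(m(x))$ and $\kappa_\Omega(m(x))$ converge too. Thus (4.1) passes to the limit.

Once Proposition 1 is proved, Lemma 1 shows that (4.2) also passes to the limit, with a larger $C$, for all but countably many $x$. Right continuity of $N$ and $N_0$ covers the remaining $x$. It therefore suffices to prove (4.1) and (4.2) for finite positive definite matrices.

For such matrices, fix $x$, write $m=m(x)$, and set

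$$D_1=\sqrt m\,\kappa_\Sigma(m)\Sigma^{-1},\qquad D_2=\sqrt m\,\kappa_\Omega(m)\Omega^{-1},\qquad D=\operatorname{diag}(D_1,D_2).$$

By (3.2),

$$S/x=D_1^{-1/2}XD_2^{-1}X^\top D_1^{-1/2}. \tag{A.1}$$

For $r=1,2$, define $\phi_r(v)=m^{-1}\operatorname{tr}\{v\sqrt m\,(D_r+v\sqrt m)^{-1}\}$. Then

$$\phi_r(1)=1,\qquad \phi_r(v)\text{ increases},\qquad \phi_r(v)/v\text{ decreases}. \tag{A.2}$$

### Proof of Theorem 1

Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon\sqrt m$. In this proof, $o(\cdot)$ refers to $m\to\infty$ with $\varepsilon$ fixed, uniformly in $\Sigma$, $\Omega$ and $Q$. Define

$$\mathcal A=\begin{pmatrix}0&X\\-X^\top&0\end{pmatrix},\qquad G=(D+\eta+\mathcal A)^{-1},\qquad G^0=(D+\mathcal A)^{-1}.$$

Let $g_r=\operatorname{tr}G_{rr}$ and $U=I-D_1^{1/2}G_{11}D_1^{1/2}$. The Schur complement formula gives $0\preceq G_{rr}\preceq(D_r+\eta)^{-1}$, so

$$0\le g_r\le\operatorname{tr}(D_r+\eta)^{-1}\le\sqrt m/\varepsilon .$$

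With (A.1), it also gives $S(S+x)^{-1}=I-D_1^{1/2}G^0_{11}D_1^{1/2}$.

The matrix $W=(D+\eta)^{-1/2}\mathcal A(D+\eta)^{-1/2}$ is antisymmetric. Hence

$$J=(D+\eta)^{1/2}G(D+\eta)^{1/2}=(I+W)^{-1}$$

is a contraction. So are $D^{1/2}GD^{1/2}$ and $D^{1/2}G^0D^{1/2}$.

*Step 1: Removing the regularization.* We have

$$\tfrac12(G+G^\top)=G(D+\eta)G^\top=G^\top(D+\eta)G.$$

Thus each of $\eta\|G\|_F^2$, $\|G(D+\eta)^{1/2}\|_F^2$ and $\|(D+\eta)^{1/2}G\|_F^2$ is at most $\operatorname{tr}G$. In particular, $\eta G$ has at most $4\eta\operatorname{tr}G$ singular values above $1/2$. It follows that $(I-\eta G)^{-1}$ is a matrix of norm at most 2 plus a matrix of rank at most $4\eta\operatorname{tr}G$.

Now

$$D^{1/2}(G^0-G)D^{1/2}=\eta\,D^{1/2}G\,(I-\eta G)^{-1}\,GD^{1/2}.$$

The right side is a matrix of trace norm at most $2\eta\operatorname{tr}G$ plus one of rank at most $4\eta\operatorname{tr}G$. The left side has norm at most 2. Therefore

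$$\|S(S+x)^{-1}-U\|_1\le10\,\eta(g_1+g_2). \tag{A.3}$$

*Step 2: Concentration and replacement.* Let $f$ be any of $\operatorname{tr}QU$, $\eta g_1$ and $\eta g_2$. Each is a constant plus $\operatorname{tr}Q'J$, for some deterministic $Q'$ with $\|Q'\|\le1$.

The derivative $\partial W/\partial x_{ij}$ has rank two and norm $w_{ij}$, where

$$w_{ij}^2=[(D_1+\eta)^{-1}]_{ii}\,[(D_2+\eta)^{-1}]_{jj},\qquad w_{ij}\le\frac1\eta,\qquad\sum_{i,j}w_{ij}^2\le\frac m{\varepsilon^2}.$$

Hence $|\partial^lf/\partial x_{ij}^l|\le2\,l!\,w_{ij}^l$ for $l\ge1$ and all $X$. The Efron–Stein inequality yields

$$\operatorname{Var}f\le4m/\varepsilon^2. \tag{A.4}$$

Replace the entries one at a time by standard normal variables, as in Lindeberg's method [6]. The second-order Taylor remainder at entry value $z$ is at most $4w_{ij}^2z^2\min(1,|z|/\eta)$. Since $\eta\to\infty$, dominated convergence shows that the total change in $Ef$ is $o(m)$. We may thus compute the expectations for Gaussian $X$.

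*Step 3: The Gaussian expectations.* Apply Gaussian integration by parts to $(D_1+\eta)G_{11}+XG_{21}=I$. This gives

$$E\{(D_1+\eta+g_2)G_{11}\}=I+E\,G_{21}^\top G_{21}.$$

With $B=D_1+\eta$ and $R=(B+Eg_2)^{-1}$, it follows that

$$EJ_{11}-BR=B^{1/2}R\,E(G_{21}^\top G_{21})B^{1/2}-E\{(g_2-Eg_2)RJ_{11}\}.$$

Since $\|B^{1/2}R\|\le\eta^{-1/2}$, the Frobenius bounds of Step 1 show that the first term has trace norm at most $E\operatorname{tr}G/\eta\le2\varepsilon^{-2}$. By (A.4), the second has trace norm at most $2\varepsilon^{-2}\operatorname{tr}R\le2\varepsilon^{-3}\sqrt m$. Thus

$$\|EJ_{11}-BR\|_1=o(m). \tag{A.5}$$

Put $h_r=Eg_r/\sqrt m\le1/\varepsilon$ and $v_r=\varepsilon+h_r$. Testing (A.5) against $\eta B^{-1}$, and arguing symmetrically for the other block, gives

$$h_1v_2=\phi_1(v_2)+o(1),\qquad h_2v_1=\phi_2(v_1)+o(1).$$

If $v_2\le1$, then (A.2) gives $h_1\ge1-o(1)$. So, for large $m$, at least one $v_r$ is at least one.

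Suppose that $v_1\ge1$. Then (A.2) gives, in turn,

$$h_2\le1+o(1),\qquad h_2v_1\ge1-o(1),\qquad h_1v_2\le1+\varepsilon+o(1).$$

Since $h_1v_2-h_2v_1=\varepsilon(h_1-h_2)$, we conclude that

$$h_1+h_2\le3+o(1),\qquad \max\{|\phi_1(v_2)-1|,\,|\phi_2(v_1)-1|\}\le2\varepsilon+o(1). \tag{A.6}$$

These conclusions are symmetric, so they also hold when $v_2\ge1$.

*Step 4: Conclusion.* By (A.5),

$$E\operatorname{tr}QU=\operatorname{tr}\{Q\,v_2\sqrt m\,(D_1+v_2\sqrt m)^{-1}\}+o(m).$$

The matrix multiplying $Q$ differs from $\sqrt m(D_1+\sqrt m)^{-1}=\Sigma(\Sigma+\kappa_\Sigma(m))^{-1}$ by a semidefinite matrix of trace norm $m|\phi_1(v_2)-1|$.

By (A.4), all three functions $f$ are within $\varepsilon m$ of their means, except on an event of probability at most $12/(\varepsilon^4m)$. Outside this event, (A.3) and (A.6) bound the error in (4.1) by $54\varepsilon m$ for large $m$. Take $\varepsilon<\delta/54$, and enlarge $C$ to cover bounded $m$. Transposition gives the statement for $Y^\top Y$. ∎

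### Proof of Proposition 1

Let $S^{(p)}$ and $N^{(p)}$ refer to the Gaussian model with covariances $\Sigma\otimes I_p$ and $\Omega\otimes I_p$. The solution of (3.2) for this model at level $px$ is $p\,m(x)$. Theorem 1 therefore gives $p^{-1}d_{S^{(p)}}(px)\to m(x)$ in probability as $p\to\infty$.

We have $m(\infty)=0$. Also, $xm(x)=\{m\kappa_\Sigma(m)\}\{m\kappa_\Omega(m)\}\to0$ as $x\to0$. Lemma 1 applies with $c=0$ and proves the proposition. It also shows that

$$p^{-1}N^{(p)}(px)\to N_0(x)\quad\text{in probability} \tag{A.7}$$

at every continuity point of $N_0$. ∎

### Proof of Theorem 2

By (A.1) and Sylvester's law of inertia, $N(x)$ is the number of positive eigenvalues of

$$H=\begin{pmatrix}-D_1&X\\X^\top&-D_2\end{pmatrix}.$$

For $\eta_1,\eta_2>0$, consider the equations

$$A_r=-\operatorname{tr}(D_r+\zeta_r)^{-1},\qquad\zeta_1=\mathrm i\eta_1+A_2,\qquad\zeta_2=\mathrm i\eta_2+A_1,\qquad\operatorname{Im}A_r>0. \tag{A.8}$$

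Both (A.8) and the number of positive eigenvalues of $H$ are invariant under the rescaling

$$(D_1,\eta_1,A_2)\mapsto c\,(D_1,\eta_1,A_2),\qquad(D_2,\eta_2,A_1)\mapsto c^{-1}(D_2,\eta_2,A_1),\qquad c>0. \tag{A.9}$$

We first choose $\eta_1$ and $\eta_2$ so that the two blocks are balanced.

**Lemma 2.** *If $0<L<\min(n,T)$, there is a solution of (A.8) with*

$$\eta_1\operatorname{Im}A_1=\eta_2\operatorname{Im}A_2=L,\qquad \operatorname{Im}A_1\operatorname{Im}A_2\le\max(L,144m).$$

*Proof.* We use the following fact [1, Theorem 2.1]. Let $F$ be a symmetric matrix with nonnegative entries, let $d$ be a real vector, and let $\operatorname{Im}z>0$. Then $-1/g_i=z+d_i+(Fg)_i$ has a unique solution with all $\operatorname{Im}g_i>0$.

Use (A.9) to make $\eta_1=\eta_2$. Let $d$ list the eigenvalues of $D_1$ and $D_2$, and let $F$ be the adjacency matrix of the complete bipartite graph. We find that (A.8) has a unique solution for each $(\eta_1,\eta_2)$.

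For fixed $D$, this solution is bounded uniformly in $(\eta_1,\eta_2)$. Indeed, $|\zeta_2|\ge|A_1|$. If $|A_1|\to\infty$ along a sequence, then $A_2\to0$, so $\operatorname{Re}\zeta_1\to0$. Since $D_1\succ0$, this keeps $A_1$ bounded, a contradiction. The same argument applies to $A_2$. Boundedness and uniqueness imply continuity in $(\eta_1,\eta_2)$.

Uniformly in $\eta_2$, the quantity $\eta_1\operatorname{Im}A_1$ tends to 0 as $\eta_1\to0$ and to $T$ as $\eta_1\to\infty$. Likewise, $\eta_2\operatorname{Im}A_2$ runs from 0 to $n$, uniformly in $\eta_1$. The Poincaré–Miranda theorem gives a point where both equal $L$.

Let $\rho=\operatorname{Im}A_1\operatorname{Im}A_2$, and suppose that $\rho>L$. Then $\eta_1<\operatorname{Im}A_2$ and $\eta_2<\operatorname{Im}A_1$, so $|\zeta_1|\le2|A_2|$ and $|\zeta_2|\le2|A_1|$. Put

$$v_r=\frac{|\zeta_r|}{\sqrt m},\qquad P_r=\operatorname{tr}|D_r+\zeta_r|^{-2}=\frac{\operatorname{Im}A_r}{\operatorname{Im}\zeta_r}.$$

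By (A.8), $P_1P_2\le1$.

Split the eigenvalues $d$ of $D_r$ at $2|\zeta_r|$. If $d\le2|\zeta_r|$, then $1\le3|\zeta_r|/(d+|\zeta_r|)$. If $d>2|\zeta_r|$, then $|d+\zeta_r|\ge(d+|\zeta_r|)/3$. Hence, for $r=1,2$,

$$\rho\le\sum_d\frac{(\operatorname{Im}\zeta_r)^2}{|d+\zeta_r|^2}\le3m\,\phi_r(v_r)\le3m\max(1,v_r).$$

It remains to show that $\min(v_1,v_2)\le48$. Suppose not. The same splitting, with the Cauchy–Schwarz inequality on the first group, gives

$$\tfrac12v_2\sqrt m\le|A_1|\le(3mv_1P_1)^{1/2}+3\sqrt m .$$

Thus $v_2^2\le48v_1P_1$, and similarly $v_1^2\le48v_2P_2$. Multiplying gives $v_1v_2\le48^2$, a contradiction. ∎

After a further rescaling (A.9), the solution in Lemma 2 has $\operatorname{Im}A_1=\operatorname{Im}A_2$, and therefore $\eta_1=\eta_2$.

**Lemma 3.** *Let $D_1,D_2$ be any positive definite matrices of sizes $T$ and $n$. Let (A.8) hold with $\eta_1=\eta_2=\eta$ and $\operatorname{Im}A_1=\operatorname{Im}A_2=y$. Put $L=\eta y$, $\ell=\log(1+y^2/L)$, and*

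$$\mathcal N=T+n+\frac1\pi\operatorname{Im}\Big\{\sum_{r=1}^2\operatorname{tr}\log(-D_r-\zeta_r)+A_1A_2\Big\}+\frac\eta\pi\operatorname{Re}(A_1+A_2),$$

*with the principal logarithm. If $L\ge8(1+14\ell)$, then the number $N_+$ of positive eigenvalues of $H$ satisfies*

$$P(|N_+-\mathcal N|>4L)\le3\exp\{-L^2/(2048\,\ell)\}.$$

*Proof. Step 1: The flow.* Let $X_t$, $0\le t\le1$, be a matrix of independent standard Brownian motions, and form $H_t$ from $X_t$. Set

$$Z_t=\operatorname{diag}\big((\zeta_1-tA_2)I_T,\ (\zeta_2-tA_1)I_n\big),\qquad G=G_t=(H_t-Z_t)^{-1}.$$

Then $Z_1=\mathrm i\eta I$ and $\operatorname{Im}Z_t=\eta(t)I$, where $\eta(t)=\eta+(1-t)y$. Note that

$$\int_0^1\frac{y\,dt}{\eta(t)}=\ell,\qquad\int_0^1\frac{dt}{\eta(t)^2}\le\frac1L. \tag{A.10}$$

Let $\Delta_r=\operatorname{tr}G_{rr}-A_r$, which vanishes at $t=0$. Write $|\Delta|$ for the Euclidean norm of $\Delta=(\Delta_1,\Delta_2)$. The matrix $G$ is complex symmetric, and $\|G\|\le1/\eta(t)$. The identity $G\bar G=\operatorname{Im}G/\eta(t)$ gives

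$$\|G_{rr}\|_F^2+\|G_{12}\|_F^2\le\frac{y+|\Delta|}{\eta(t)},\qquad r=1,2. \tag{A.11}$$

Itô's formula gives

$$dG=-G\,dH\,G+G\begin{pmatrix}\Delta_2I&G_{12}\\G_{21}&\Delta_1I\end{pmatrix}G\,dt .$$

In particular,

$$d\Delta_1=-2\operatorname{tr}(G_{11}\,dX\,G_{21})+\big\{\Delta_1\operatorname{tr}G_{12}G_{21}+\Delta_2\operatorname{tr}G_{11}^2+2\operatorname{tr}G_{11}G_{12}G_{21}\big\}dt,$$

and symmetrically for $\Delta_2$. Thus $\xi=\eta(t)\Delta$ satisfies

$$d\xi=dM+\Big(\mathcal K-\frac y{\eta(t)}\Big)\xi\,dt+e\,dt,\qquad
\mathcal K=\begin{pmatrix}\operatorname{tr}G_{12}G_{21}&\operatorname{tr}G_{11}^2\\ \operatorname{tr}G_{22}^2&\operatorname{tr}G_{12}G_{21}\end{pmatrix}.$$

Here $M$ is a martingale and $|e_r|\le2\|G_{12}\|_F^2$. The quadratic variations of the four real coordinates of $M$ grow at total rate at most $8\|G_{12}\|_F^2$.

*Step 2: Control of the traces.* By (A.11), every absolute row sum and column sum of $\mathcal K$ is at most $(y+|\Delta|)/\eta(t)$. The same bound then holds for $\|\mathcal K\|$. Its leading part is cancelled by $-y/\eta(t)$, which leaves

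$$\operatorname{Re}\big\langle\xi,(\mathcal K-y/\eta(t))\xi\big\rangle\le|\xi|^3/\eta(t)^2 .$$

Stop the process when $|\xi|$ reaches $L/2$. Until then $|\Delta|\le y/2$, and so

$$\|G_{12}\|_F^2\le2y/\eta(t),\qquad|e|\le6y/\eta(t). \tag{A.12}$$

The function $(1+|\xi|^2)^{1/2}$ has gradient $\xi/(1+|\xi|^2)^{1/2}$ and Hessian at most $I$. Itô's formula and (A.10) give, up to the stopping time,

$$(1+|\xi_t|^2)^{1/2}\le1+\frac L4+6\ell+8\ell+M'_t\le\frac{3L}8+M'_t .$$

Here $M'$ is a real continuous martingale with $M'_0=0$ and quadratic variation at most $16\ell$. Stopping therefore requires $\sup M'\ge L/8$. By the exponential martingale inequality, this has probability at most $\exp\{-L^2/(2048\ell)\}$.

*Step 3: Control of the determinant.* Let $\Phi_t=\operatorname{tr}\log(H_t-Z_t)$. It is well defined because the eigenvalues of $H_t-Z_t$ lie in the lower half-plane. Itô's formula gives

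$$d\Phi=2\operatorname{tr}(G_{21}\,dX)+\{A_1A_2-\Delta_1\Delta_2-\operatorname{tr}G_{12}G_{21}\}\,dt .$$

Up to the stopping time, (A.10) and (A.12) bound the integrals of the last two drift terms by $L/8$ and $2\ell$. The imaginary part of the martingale has quadratic variation at most $8\ell$. It exceeds $L/2$ in absolute value with probability at most $2\exp\{-L^2/(64\ell)\}$.

Hence, outside an event of the probability stated in the lemma, we have at $t=1$

$$|\operatorname{Im}(\Phi_1-\Phi_0-A_1A_2)|\le L,\qquad\eta\,|\operatorname{tr}G-A_1-A_2|\le L. \tag{A.13}$$

*Step 4: Counting.* We use an elementary inequality in the spirit of Pleijel [18]. For real $h$,

$$\Big|\mathbf 1\{h>0\}-1-\frac1\pi\arg(h-\mathrm i\eta)-\frac1\pi\frac{\eta h}{h^2+\eta^2}\Big|\le\frac{\eta^2}{h^2+\eta^2}.$$

Indeed, put $\theta=\arctan(\eta/|h|)\in(0,\pi/2]$. The left side equals $(\theta-\sin\theta\cos\theta)/\pi=(2/\pi)\int_0^\theta\sin^2v\,dv$, which is at most $\sin^2\theta$.

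Summing over the eigenvalues of $H_1$ gives

$$\Big|N_+-T-n-\frac1\pi\operatorname{Im}\Phi_1-\frac\eta\pi\operatorname{Re}\operatorname{tr}G\Big|\le\eta\operatorname{Im}\operatorname{tr}G .$$

On the event (A.13), the right side is at most $3L$. Therefore $|N_+-\mathcal N|\le3L+2L/\pi\le4L$. ∎

*Proof of (4.2).* Put $L=u/8$. If $L\ge\min(n,T)$, there is nothing to prove. Otherwise take the solution from Lemma 2, rescaled as above. For large $C$ we have $L\ge1$, so $\ell\le\log(2+144m)$, and the hypothesis of Lemma 3 holds.

It remains to compare $\mathcal N$ with $N_0(x)$. By right continuity, we may assume that $N_0$ is continuous at $x$. Apply Lemma 3 to the matrices $\sqrt p\,D_r\otimes I_p$, for which $N_+=N^{(p)}(px)$. Equations (A.8) are then solved by $\sqrt pA_r$ and $\sqrt p\,\eta$. Thus $(L,\ell,\mathcal N)$ becomes $(pL,\ell,p\mathcal N)$.

Letting $p\to\infty$ and using (A.7), we obtain $|N_0(x)-\mathcal N|\le4L$. Lemma 3 with $p=1$ now gives

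$$P\big(|N(x)-N_0(x)|>8L\big)\le3\exp\Big(-\frac{L^2}{2048\log(2+144m)}\Big),$$

which proves (4.2).

*Proof of (4.3).* The intervals $I_k=\{x:k-1<N_0(x)+m(x)\le k\}$, $k\ge1$, cover $(0,\infty)$. On $I_k$, the function $N_0$ varies by at most one, and $(k-1)/3\le m(x)\le k$.

Since $N$ is monotone, the error on a compact subinterval of $I_k$ exceeds the larger of the two endpoint errors by at most one. Exhausting $I_k$ and applying (4.2), we get, for $u\ge C\log(2+k)$,

$$P\Big(\sup_{I_k}|N-N_0|>u+1\Big)\le6\exp\Big(-\frac{u^2}{C\log(2+k)}\Big).$$

Take $u=C'\{\log(2+k)+t\}$ with a large absolute constant $C'$. The probabilities then sum over $k$ to at most $e^{-t}$. ∎

### Proof of Theorem 3

For $a>1$,

$$\int_0^\infty\frac{du}{1+yu^a/s(a)}=y^{-1/a}. \tag{A.14}$$

Apply Lemma 1 to (4.4) for $\Omega$. For every $u>0$, this gives

$$\omega_{\lceil uk\rceil}/\kappa_\Omega(k)\to s(b)u^{-b}. \tag{A.15}$$

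The case $b=1$ is included: there the limit measure in Lemma 1 is zero, and $s(1)=0$.

Inverting the monotone functions in (4.4) gives $\kappa_\Sigma(tk)/\kappa_\Sigma(k)\to t^{-a}$ and $\kappa_\Omega(tk)/\kappa_\Omega(k)\to t^{-b}$. Put $x_k=k\kappa_\Sigma(k)\kappa_\Omega(k)$ and $\alpha=b/\gamma$. Then (3.2) yields

$$m(yx_k)/k\to y^{-1/\gamma},\qquad\kappa_\Omega(m(yx_k))/\kappa_\Omega(k)\to y^{\alpha}. \tag{A.16}$$

By Theorem 1, $d_S(yx_k)/k\to y^{-1/\gamma}$ in probability. Lemma 1 and (A.14) give $N(wx_k)/k\to\{s(\gamma)/w\}^{1/\gamma}$ in probability for each $w>0$. This is equivalent to (4.5).

Next let $\hat v_l$ be the unit loading belonging to $\lambda_l>0$, and define

$$\varrho_k=\frac1k\sum_l(\hat v_l^\top\Pi_k\hat v_l)\,\delta_{\lambda_l/x_k}.$$

Theorem 1 with $Q=\Pi_k$, together with (A.15) and (A.16), gives

$$\int\frac{\lambda}{\lambda+y}\,d\varrho_k\xrightarrow{p}\int_0^1\frac{s(b)}{s(b)+u^by^\alpha}\,du .$$

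If $b=1$, the limit measure $\varrho$ on $(0,\infty)$ is zero.

Suppose that $b>1$. For $c>0$, the function $(1+cy^\alpha)^{-1}$ equals $\int\lambda(\lambda+y)^{-1}dP_c$ for a probability measure $P_c$. If $\alpha=1$, then $P_c$ is the point mass at $1/c$. If $\alpha<1$, it is a scaled Lamperti law [13], and Stieltjes inversion gives its density

$$\frac{cw^{\alpha-1}\sin\pi\alpha}{\pi\,|1+cw^\alpha e^{\mathrm i\pi\alpha}|^2}.$$

Integrating the density, we find

$$P_c(w,\infty)=\frac1{\pi\alpha}\arg\Big(1+\frac{e^{\mathrm i\pi\alpha}}{cw^\alpha}\Big).$$

The limit measure is $\varrho=\int_0^1P_{u^b/s(b)}\,du$, which has no atoms.

In all cases, $k^{-1}\operatorname{tr}\hat\Pi_k\Pi_k$ lies between $\varrho_k(\lambda_k/x_k,\infty)$ and $\varrho_k[\lambda_k/x_k,\infty)$. By (4.5) and Lemma 1, it converges in probability to $\varrho(s(\gamma),\infty)$. This equals zero if $b=1$ and one if $a=1$. Otherwise it equals (4.6), because $s(\gamma)^\alpha=q(\gamma)^b$. The argument in (4.6) lies strictly between 0 and $\pi b/\gamma$, so the limit is in $(0,1)$. ∎

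### Proof of Theorem 4

(i) Apply Theorem 1 at the levels where $m(x)=l^2$, $l=1,2,\dots$. The Borel–Cantelli lemma and monotonicity give $d_S(x)/m(x)\to1$ almost surely as $x\to0$.

By dominated convergence and (A.14), the exponents are $a$ and $b$, with $\kappa_\Sigma(k)\sim\mu_k/s(a)$ and $\kappa_\Omega(k)\sim\omega_k/s(b)$. The argument for (4.5) now applies to almost every realization.

(ii) We first show that

$$N_0(x)=(K/x)^{1/\gamma}+O(1). \tag{A.17}$$

For Gaussian data, both covariances may be taken diagonal. Suppose that two models satisfy $\mu_{i+r}\le\mu'_i$ and $\omega_{j+r}\le\omega'_j$ for all $i,j$. Delete the first $r$ rows and columns of $Y$. What remains is a copy of $Y'$, multiplied on both sides by diagonal contractions. So the models can be coupled to satisfy $N\le N'+2r$.

Our hypotheses provide an integer $r$ such that $\mu_{i+r}\le\mu i^{-a}$ and $\mu(i+r)^{-a}\le\mu_i$ for all $i$, and likewise for $\omega_j$. Compare the model $(\Sigma\otimes I_p,\Omega\otimes I_p)$ with the model whose eigenvalues are $\mu(i/p)^{-a}$ and $\omega(j/p)^{-b}$. The coupling applies in both directions with shift $(r+1)p$.

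Divide the two counting functions at level $px$ by $p$. The first converges in probability to $N_0(x)$ at continuity points, by (A.7). The second model is a pure power-law model with $S$ multiplied by $p^{a+b}$, so by part (i) its limit is $(K/x)^{1/\gamma}$. The two limits differ by at most $2(r+1)$, which proves (A.17).

Finally, $m(Kk^{-\gamma})=O(k)$. By (4.3) and (A.17), $N(Kk^{-\gamma})=k+O(\log k)$ almost surely. Inverting this relation proves (ii). ∎

### Proofs of Propositions 2 and 3

For a scalar innovation sequence, put $\tilde x_t=\sum_{h\ge0}\big(\sum_{j>h}\psi_j\big)x_{t-h}$. The Beveridge–Nelson decomposition reads

$$\sum_{l=1}^t\sum_{h\ge0}\psi_hx_{l-h}=\psi\sum_{l=1}^tx_l+\tilde x_0-\tilde x_t .$$

Demeaning removes $\tilde x_0$ and the initial value. Thus $\Gamma$ is $\psi$ times the demeaned partial sum matrix, plus a matrix of norm at most $\sum_hh|\psi_h|$.

The nonzero singular values of the demeaned partial sum matrix are $\{2\sin(\pi i/(2T))\}^{-1}$, $1\le i<T$; see [23, Lemma 3]. Weyl's inequality gives

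$$\sqrt{\mu_i}=\frac{|\psi|T}{\pi i}+O(1)\qquad\text{uniformly in }i<T .$$

By dominated convergence and (A.14), $\Sigma$ has exponent 2, and $\kappa_\Sigma(k)\sim\mu_k/s(2)\sim\psi^2T^2/(4k^2)$.

In case (i), $\Omega$ has exponent one and $k\kappa_\Omega(k)\sim\operatorname{tr}\Omega$.

In case (ii), put $R_k=\sum_{j>k}\omega_j$. Since $n/k\to\infty$ and $\beta\le1$, we have $k\omega_{\lceil uk\rceil}/R_k\to0$ for each $u>0$. The indices $j\le k$ therefore contribute $o(k)$ to $d_\Omega(yR_k/k)$, and the others contribute $(1+o(1))k/y$. So $\Omega$ has exponent one and $k\kappa_\Omega(k)\sim R_k$.

In case (iii), $\Omega$ has exponent $\beta$ and $\kappa_\Omega(k)\sim k^{-\beta}/s(\beta)$. Theorem 3 now gives all three parts of Proposition 2.

The Karhunen–Loève expansion puts the Brownian sheet in the form (3.1), with Gaussian $X$ and $\mu_i=\omega_i=\{\pi(i-\tfrac12)\}^{-2}$. Theorem 4(ii) applies with $a=b=2$. Since $s(2)=4/\pi^2$ and $s(3)=81\sqrt3/(8\pi^3)$, the constant is $K=s(3)/16$. This proves Proposition 3. ∎
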